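\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Blind Updating Is Within a Factor of Three of Optimal in Energy Harvesting Aided Terahertz Communications with Poisson Moving Blockers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a sensor that uses Bernoulli harvested energy and a paid backup to send status updates over a terahertz link. The link is blocked by moving objects, which arrive as a Poisson stream and stay for independent durations with an arbitrary law of finite second moment. The sensor observes the link only through acknowledgements. The cost is the time average of the Age of Information (AoI) plus the payments for backup energy. We determine the optimal cost within a factor of three, in closed form, for every such duration law, every battery size and every price. The upper bound is attained by a memoryless policy that ignores the acknowledgements and stores at most one energy packet. In contrast, the best AoI threshold policy, which is optimal under i.i.d.\ blocking, loses a worst-case factor of order $c^{1/4}$ as the price $c$ grows. The main step is a lower bound that holds for all acknowledgement-based policies. It also gives a feedback-free policy within a factor of five of optimal for networks of independently blocked links under general interference constraints.
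\end{abstract}

\section{Introduction}
A monitoring system is useful only while its data are fresh, and freshness is commonly measured by the Age of Information (AoI) \cite{kaul}. When the sensor lives on harvested energy, it has to decide which moments are worth an energy packet. In \cite{bacinoglu,arafa}, threshold policies are proved optimal for finite batteries and an error-free channel. In \cite{feng}, the case of an infinite battery and i.i.d.\ erasures is solved with and without feedback.

Wang, Peng, Chen and Zhou \cite{wang1,wang2} added a reliable backup supply whose use must be paid for. In \cite{wang1} they asked how such a sensor should update over a terahertz link that moving objects may block. They took the blocking to be i.i.d.\ across slots and showed that it is optimal to transmit whenever the AoI reaches a threshold that depends on the battery state. However, one pedestrian blocks a link for many consecutive slots. In \cite{gapeyenko}, the blocked periods caused by mobile blockers are identified with the busy periods of an $M/G/\infty$ queue. This on-off process is in general not Markov. A threshold policy retransmits throughout a blockage, and may empty the battery and then pay for every remaining slot.

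Less is known once the channel has memory and is seen only through acknowledgements. In \cite{yao}, optimal policies for the two-state Gilbert--Elliott channel under an average energy constraint are shown to be mixtures of belief threshold policies. In \cite{xwang}, scheduling over Markov channels is treated as a partially observable restless bandit. For i.i.d.\ channels, a lower bound in terms of transmission rates shows that stationary randomized scheduling is within a factor of two of optimal \cite{kadota,talak}. We follow that comparison of a rate bound with a randomized policy. Its proof uses the fact that every attempt succeeds with the same probability. This fails for moving objects, where an attempt made soon after a success can be far more likely to succeed than an average one. To our knowledge, no constant-factor guarantee was known for this channel.

This paper considers the problem of \cite{wang1} with the slotted form of the blocking model of \cite{gapeyenko}. Throughout, harvests are Bernoulli, objects arrive as a Poisson stream, their durations have a finite second moment, and the channel is not sensed. The contributions are the following.
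\begin{itemize}
\item We prove that the i.i.d.\ rate bound remains valid for every duration law (Theorem~\ref{th:lower}). It follows that a blind memoryless policy is within a factor of three of optimal, even against a sensor with an infinite battery that knows all future harvests (Theorem~\ref{th:blind}). The only channel parameter this policy needs is the blocking probability.
\item We show that the worst-case ratio between the best threshold policy and the optimum is $\Theta(c^{1/4})$ for a large backup price $c$ (Theorem~\ref{th:threshold}). With an infinite battery or no harvesting, a threshold with randomized retries is asymptotically optimal when the energy-limited part of the cost dominates (Theorem~\ref{th:tight}).
\item For sensors with independent harvests and independently blocked links, under general interference constraints, we give a feedback-free policy within a factor of five of optimal. The factor is three if the batteries are infinite (Theorem~\ref{th:network}).
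\end{itemize}

\section{System Model and Problem Formulation}
\subsection{System Model Overview}
Time is divided into slots $t=1,2,\dots$. We write $a[t]=1$ if the sensor attempts to send a fresh update in slot $t$, and $a[t]=0$ otherwise. We write $h[t]=1$ if the link is clear in slot $t$, and $h[t]=0$ if it is blocked. An update is delivered when $a[t]h[t]=1$. At the end of the slot the sensor learns $a[t]h[t]$ from an error-free acknowledgement. It has no other information about the channel state.

\subsection{Age of Information}
We regard slot $0$ as a clear slot with a delivery. Thus $\Delta[1]=1$ and
\begin{equation}
\Delta[t+1]=\begin{cases}1,& a[t]h[t]=1,\\ \Delta[t]+1,&\text{otherwise.}\end{cases}
\end{equation}
A \emph{cycle} consists of the slots after one delivery, up to and including the next delivery. The ages in a cycle of length $\tau$ sum to $\tau(\tau+1)/2$.

\subsection{Description of Energy Supply}
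The harvests $b[t]$ are i.i.d.\ Bernoulli with mean $\lambda\in[0,1]$. The battery has capacity $B\in\{1,2,\dots,\infty\}$, starts at $q[1]=0$, and follows
\begin{equation}
q[t+1]=\min\big\{q[t]+b[t]-a[t]\one\{q[t]>0\},\,B\big\}.
\end{equation}
An attempt made with an empty battery is \emph{paid} and costs $c>0$. In the notation of \cite{wang1}, $c=\omega C_r$.

If $B=\infty$ or $\lambda=0$, induction shows that the number of paid attempts up to slot $T$ is $\max_{0\le t\le T}(\sum_{j\le t}a[j]-\sum_{j<t}b[j])$. In these two cases, if the attempts have an almost sure long-run rate $r$, the law of large numbers gives
\begin{equation}\label{eq:paid}
\text{rate of paid attempts}=(r-\lambda)^+ .
\end{equation}

\subsection{Channel Model}
For $i,\ell\ge1$, the number of objects that arrive in slot $i$ and block the slots $i,\dots,i+\ell-1$ is Poisson with mean $\nu_\ell\ge0$. These numbers are independent of each other and of the harvests. A slot is clear if no object blocks it. The only restriction on the durations is $\sum_\ell\ell^2\nu_\ell<\infty$. For $t\ge0$,
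\begin{equation}
u(t):=\Pr\{h[t]=1\}=\exp\Big(-\sum_\ell\min\{t,\ell\}\nu_\ell\Big).
\end{equation}
This decreases to $s=\exp(-\sum_\ell\ell\nu_\ell)$, so the blocking probability is $p=1-s$. Define
\begin{equation}\label{eq:g}
g(t)=\frac{u(t)}{s}-1=\exp\Big(\sum_\ell(\ell-t)^+\nu_\ell\Big)-1,\qquad t\ge0 .
\end{equation}
The sequence $g$ is nonnegative, nonincreasing, convex and summable. We put
\begin{equation}
\Gamma=\sum_{t\ge1}g(t),\qquad A=\frac1s+\Gamma=1+\sum_{t\ge0}g(t).
\end{equation}

If slot $t$ is clear, every object that has arrived so far has left. The channel after $t$ is then a fresh copy of the original one, independent of those objects. Hence the clear slots form a renewal process with renewal sequence $u$. Such uncovered sets and their log-convex renewal sequences are classical \cite{kendall,ffs}.

The channel of \cite{wang1} is the case in which only $\nu_1$ is nonzero, and then $\Gamma=0$. Every ergodic on-off Gilbert--Elliott channel with nonnegative correlation is also included. Its renewal sequence $u(t)=s+(1-s)\rho^t$ is log-convex and is obtained from $\nu_\ell=\ln[u(\ell-1)u(\ell+1)/u(\ell)^2]$.

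\subsection{Problem Formulation}
Let $\Pi$ be the set of policies in which $a[t]$ is a function of the past acknowledgements and of a random element $W$ that is independent of the objects. We allow $W$ to contain random seeds and the entire harvest sequence. The problem is
\begin{equation}
J^\star=\inf_{\pi\in\Pi}J(\pi),\qquad
J(\pi)=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^{T}\big(\Delta[t]+c\,a[t]\one\{q[t]=0\}\big).
\end{equation}
All policies constructed below are causal. So every result also holds if the infimum is restricted to causal policies.

\section{Optimal Policy Analysis}
We first prove an inequality for a single cycle and deduce a lower bound on $J^\star$. We then compare the bound with a blind policy and with threshold policies, and finally treat several sensors. The results are stated in terms of $A$ and
\begin{equation}\label{eq:L}
L=\frac12+\min_{0<r\le1}\Big\{\frac1{2sr}+c(r-\lambda)^+\Big\}.
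\end{equation}
Note that $L$ depends on the channel only through $p$.

\subsection{Renewal Formulation}
The first lemma collects standard identities of renewal theory \cite{feller}.

\begin{lemma}\label{lem:renewal}
Let $0=S_0<S_1<\cdots$ be an integer renewal process with generic gap $X$. Let $v(t)$ be the probability of a renewal at $t$, and suppose that $\sum_t|v(t)-v|<\infty$ for some $v>0$. Then $\E X=1/v$, $\E X^2<\infty$, and delivering at every renewal gives the average AoI
\begin{equation}\label{eq:age}
A_v:=\frac{\E[X(X+1)]}{2\,\E X}=\frac1v+\sum_{t\ge1}\Big(\frac{v(t)}v-1\Big).
\end{equation}
Let $\tau=S_N$ for a bounded stopping time $N\ge1$, and let $w(t)=\Pr\{t\text{ is a renewal},\,t<\tau\}$. Then
\begin{equation}\label{eq:wald}
\E\tau=\frac1v\sum_{t\ge0}w(t),\qquad
\E\frac{\tau(\tau+1)}2=A_v\,\E\tau+\frac1v\sum_{t\ge0}t\,w(t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
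See Appendix~\ref{app:renewal}.
\end{IEEEproof}

In particular, $A$ is the average AoI of the zero-wait policy. An attempt at age $t$ can be up to $1+g(t)$ times as likely to succeed as an average attempt. The same function $g$ also measures the time lost in blockages. The next lemma shows that the loss always covers the gain, and it is the key step of the paper.

\begin{lemma}\label{lem:key}
Let $y>0$ and $z=y-A+\frac12$, and define
\begin{equation}
V(t)=2\sum_{j\ge0}\big(1+g(j)\big)(z-t-j)^+ .
\end{equation}
Then $\big(1+g(t)\big)\big(V(0)-V(t)\big)\le y^2$ for every integer $t\ge1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

Until a cycle ends, the sensor sees only failures. Given $W$ and the past, its behavior in the cycle is therefore a fixed set of ages at which it will try. Such retry patterns are also used in \cite{zheng}, for a different metric.

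\begin{lemma}\label{lem:cycle}
Let $\mathcal T\subseteq\{1,2,\dots\}$ contain all sufficiently large integers. Let $\tau$ be the first clear slot in $\mathcal T$, and let $n=|\mathcal T\cap[1,\tau]|$. Then $\E\tau^2<\infty$ and, for every $y>0$,
\begin{equation}\label{eq:cycle}
\E\frac{\tau(\tau+1)}2\ge A\,\E\tau,\qquad
\E\tau^2+sy^2\,\E n\ge2y\,\E\tau .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cycle}.
\end{IEEEproof}

\subsection{Lower Bound on the Optimal Cost}

\begin{theorem}\label{th:lower}
Let $\pi\in\Pi$. Suppose that, along some sequence $T\to\infty$,
\[
\frac1T\,\E\sum_{t\le T}\Delta[t]\to\bar\Delta<\infty
\qquad\text{and}\qquad
\frac1T\,\E\sum_{t\le T}a[t]\to r .
\]
Then $r>0$ and
\begin{equation}\label{eq:lower}
\bar\Delta\ge\max\Big\{A,\ \frac12+\frac1{2sr}\Big\}.
\end{equation}
Consequently, $J^\star\ge\max\{A,L\}$ for every battery size.
\end{theorem}
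\begin{IEEEproof}
Fix $T$ and modify the policy so that it attempts in every slot after $T$. Let $T+\xi$ be the first clear slot after $T$. The slots $1,\dots,T+\xi$ split into at most $T+1$ cycles.

Condition on $W$ and on the objects that arrived up to the delivery preceding a cycle. This determines whether the cycle is among those counted. The channel is then fresh, and the retry pattern is a fixed set containing all large integers. So Lemma~\ref{lem:cycle} applies conditionally to each cycle. Summing over the cycles gives
\begin{equation}\label{eq:sum}
\E\sum_{t\le T+\xi}\Delta[t]\ge AT,\qquad
\E\sum_{t\le T+\xi}\Big(\Delta[t]+\frac{sy^2}2a[t]\Big)\ge\Big(y+\frac12\Big)T .
\end{equation}

The slots after $T$ contribute $\xi$ attempts and a total age of at most $\xi\Delta[T]+\xi^2$. Now $\xi$ is at most the largest of the first $T+1$ gaps between clear slots. These gaps are i.i.d.\ with a finite second moment, so $\E\xi^2=o(T)$. Also $\Delta[T]^2\le2\sum_{t\le T}\Delta[t]$, so $\E\Delta[T]^2=O(T)$ along the sequence. By the Cauchy--Schwarz inequality, the slots after $T$ contribute $o(T)$ to \eqref{eq:sum}. Therefore $\bar\Delta\ge A$ and
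\[
\bar\Delta\ge\frac12+y-\frac{sr}2y^2\qquad\text{for all }y>0 .
\]
This forces $r>0$, and $y=1/(sr)$ gives \eqref{eq:lower}.

If $J(\pi)<\infty$, a sequence as in the statement exists by compactness. Each unpaid attempt uses a harvested packet, so $J(\pi)\ge\bar\Delta+c(r-\lambda)^+\ge\max\{A,L\}$.
\end{IEEEproof}

The renewal property alone would not suffice. If the link is clear exactly in every $k$th slot, then $s=r=1/k$ allows $\bar\Delta=(k+1)/2$, far below $1/(2sr)=k^2/2$ for large $k$.

\subsection{A Blind Near-Optimal Policy}
Algorithm~\ref{alg} defines a policy $\pi_{\rm b}$ that spends each harvested packet at once and adds paid attempts at random.

\begin{algorithm}[h]
\caption{Blind Updating Policy $\pi_{\rm b}$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Blocking probability $p$, harvesting probability $\lambda$, price $c$.
\STATE $r^\star\leftarrow\min\big\{1,\max\{\lambda,\,1/\sqrt{c(1-p)}\}\big\}$.
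\STATE In slot $1$, attempt with probability $r^\star$.
\FOR{$t=2,3,\dots$}
\IF{$b[t-1]=1$}
\STATE Attempt, using the harvested packet.
\ELSE
\STATE Attempt with probability $(r^\star-\lambda)/(1-\lambda)$, using the backup.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:blind}
For every channel of Section~II and all $\lambda$, $B$ and $c$,
\begin{equation}\label{eq:blind}
J(\pi_{\rm b})=\Gamma+\frac1{sr^\star}+c(r^\star-\lambda)
=\Gamma+\min_{0<r\le1}\Big\{\frac1{sr}+c(r-\lambda)^+\Big\},
\end{equation}
and
\begin{equation}\label{eq:three}
\max\{A,L\}\le J^\star\le J(\pi_{\rm b})\le\Gamma+2L\le3J^\star .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The attempts are i.i.d.\ Bernoulli$(r^\star)$ and independent of the channel. So the deliveries form a renewal process with $v(t)=r^\star u(t)$ for $t\ge1$. By \eqref{eq:age}, the average AoI is $1/(sr^\star)+\Gamma$. Since $q[t]=b[t-1]$ for $t\ge2$, the paid attempts have rate $r^\star-\lambda$.

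The function minimized in \eqref{eq:blind} decreases on $(0,\lambda]$. Beyond $\lambda$ it agrees with a convex function whose stationary point is $1/\sqrt{cs}$. So $r^\star$ is its minimizer. Evaluating it at the minimizer of \eqref{eq:L} gives $J(\pi_{\rm b})\le\Gamma+2L$. Theorem~\ref{th:lower} and $\Gamma\le A$ complete the proof.
\end{IEEEproof}

Thus feedback, storage, foresight of the harvests and knowledge of the duration law are together worth at most a factor of three. Let $J_{\rm iid}$ be the optimal cost in the model of \cite{wang1} with the same $p,\lambda,B,c$. Applying \eqref{eq:three} to that model gives $L\le J_{\rm iid}\le2L$, and hence
\begin{equation}
\tfrac13(J_{\rm iid}+\Gamma)\le J^\star\le2J_{\rm iid}+\Gamma .
\end{equation}
Up to constants, all of the channel memory is summarized by the single number $\Gamma$.

The guarantee for $\pi_{\rm b}$ cannot be improved to the factor two that holds for i.i.d.\ blocking. Let all objects last $D$ slots, with $s=1/3$, $B=\infty$, $\lambda=1/(5D)$ and $c\ge3/\lambda^2$. Attempts at the ages $13D,14D,\dots$ succeed independently with probability $1/3$. This policy has $\E\tau=15D$, $\operatorname{Var}\tau=6D^2$ and attempt rate $\lambda$, so by \eqref{eq:paid} it costs $7.7D+\frac12$. On the other hand, $J(\pi_{\rm b})/D\to14+2/\ln3$. The ratio exceeds $2.05$ for large $D$.

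\subsection{Structure Analysis of Threshold Policies}
For an integer $k\ge1$ and $x\in(0,1]$, let $\pi_{k,x}$ stay idle while $\Delta[t]<k$, and otherwise attempt independently with probability $x$.

\begin{lemma}\label{lem:retry}
Let $\beta=1/(sx)$, $\Gamma_k=\sum_{1\le t<k}g(t)$ and $m=\beta+k-1+\Gamma_k$. The policy $\pi_{k,x}$ has attempt rate $(1+\Gamma_k/\beta)/(sm)$ and average AoI
\begin{equation}\label{eq:retry}
\Gamma+\beta+\frac1m\sum_{1\le t<k}t\big(1+g(t)\big)
\le\Gamma+\min\Big\{\beta+\frac k2,\ \frac{m+1}2+\frac{\beta^2}{2m}\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:retry}.
\end{IEEEproof}

A \emph{threshold policy} attempts if and only if $\Delta[t]\ge\Delta_{q[t]}$, where each $\Delta_q$ lies in $\{1,2,\dots,\infty\}$. This class contains the optimal policy of \cite{wang1}. Let $J_{\rm th}$ be the infimum of the cost over the class, so that the thresholds may be tuned to the true channel.

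\begin{theorem}\label{th:threshold}
(a) For all parameters, $J_{\rm th}\le(5+2c^{1/4})J^\star$.

(b) For every $c\ge9$ there is a channel with $p=1-1/e$ such that, for all $B$ and all $\lambda\le c^{-2}$,
\[
J^\star\le J(\pi_{\rm b})\le5c^{1/2}\qquad\text{and}\qquad J_{\rm th}\ge c^{3/4}/7 .
\]
\end{theorem}
\begin{IEEEproof}
(a) Let $r$ be the minimizer in \eqref{eq:L}.

\textbf{Case 1}. $r\le2\lambda$. Take $\Delta_0=\infty$ and $\Delta_q=1$ for $q\ge1$. Then $a[t]=b[t-1]$ for $t\ge2$, and nothing is paid. By \eqref{eq:age}, the cost is $1/(s\lambda)+\Gamma\le4L+A\le5J^\star$.

\textbf{Case 2}. $r>2\lambda$. Then $J^\star\ge L\ge1/(2sr)+cr/2\ge\sqrt c$. Use $\pi_{k,1}$ with $k=\lceil\sqrt{2cA}\rceil$. By Lemma~\ref{lem:retry}, its AoI is at most $A+k/2$ and its attempt rate is at most $A/k$. Since $1\le A\le J^\star$, its cost is at most
\[
A+\tfrac12+\sqrt{2cA}\le\big(\tfrac32+\sqrt2\,c^{1/4}\big)J^\star .
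\]

(b) Let $D=\lfloor\sqrt c\rfloor\ge3$. Take $\nu_{2D}=1/(2D)$ and all other $\nu_\ell=0$. Then $s=1/e$ and $\Gamma\le2D\int_0^1(e^{1-x}-1)\,dx=2(e-2)D$. Taking $r=\sqrt{e/c}$ in \eqref{eq:blind} gives $J(\pi_{\rm b})\le\Gamma+2\sqrt{ec}\le5\sqrt c$.

Now fix a threshold policy. Put $k=\Delta_0$, $G=D^{3/2}/4$ and $K=\lceil2G\rceil+D$, and note that $G\le c/6$. To a cycle of length $\tau\le\infty$ assign the score
\[
Z=cn+\sum_{j=1}^{\min\{\tau,K\}}(j-G)\ \ge\ -G^2/2,
\]
where $n$ counts the paid attempts in its first $\min\{\tau,K\}$ slots. Any later slot of the cycle has age above $G$. Hence the total cost up to $T$, minus $GT$, is at least the total score of the cycles begun by $T$, minus a constant that does not depend on $T$.

Call a cycle \emph{dry} if the battery is empty in its first slot and nothing is harvested in the $K$ slots starting there. Every completed cycle that begins with a nonempty battery spends a harvested packet. So the expected number of cycles begun by $T$ that are not dry is at most $\lambda(K+1)T+1$. We claim that a dry cycle has a nonnegative expected score, given the past and all the harvests.

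\textbf{Case 1}. $k\ge2G$. Then $\min\{\tau,K\}\ge2G$, so $Z\ge0$.

\textbf{Case 2}. $k<2G$. Then $n=\min\{\tau,K\}-k+1$, so $Z\ge cn-G(k+n)\ge cn/2-Gk$. Let $k'=\min\{k,D\}$. With probability $1-e^{-k'/(2D)}\ge k'/(3D)$, an object arrives at one of the ages $k-k'+1,\dots,k$. It blocks the ages $k,\dots,k+D$, and then $n\ge D$. Therefore
\[
\E Z\ge ck'/6-Gk .
\]
For $k\le D$ this is nonnegative because $G\le c/6$. For $k>D$ it is at least $D^3/6-2G^2>0$.

This proves the claim. Using $K+1\le2D^{3/2}$, $\lambda\le D^{-4}$ and $D\ge\frac34\sqrt c$, we find that the cost is at least
\[
G-\frac{\lambda(K+1)G^2}2\ge\frac{D^{3/2}}4-\frac{D^{1/2}}{16}\ge\frac{11}{48}D^{3/2}\ge\frac{c^{3/4}}7 .
\]
\end{IEEEproof}

The loss comes from retrying in every slot. Randomizing the retries removes it, and shows that the lower bound $L$ is asymptotically exact.

\begin{theorem}\label{th:tight}
If $B=\infty$ or $\lambda=0$, then some policy $\pi_{k,x}$ satisfies
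\[
J(\pi_{k,x})\le L+(2L)^{1/3}A^{2/3}+\tfrac32A .
\]
\end{theorem}
\begin{IEEEproof}
Let $r$ be the minimizer in \eqref{eq:L} and let $Y=1/(sr)\le2L$. By \eqref{eq:paid}, it suffices to achieve an attempt rate of at most $r$ and an AoI of at most $\frac12(Y+1)+Y^{1/3}A^{2/3}+\frac32A$.

\textbf{Case 1}. $Y\le A$. The policy $\pi_{1,r}$ has rate $r$ and AoI $Y+\Gamma\le\frac12Y+\frac32A$.

\textbf{Case 2}. $Y>A$. Choose $x$ so that $\beta=(Y^2A)^{1/3}$. This is possible because $\beta\ge A\ge1/s$. Let $k$ be the least integer with $m\ge Y(1+\Gamma/\beta)$. By Lemma~\ref{lem:retry}, the rate is at most $r$. For $k=1$ we would have $m=\beta<Y$, and raising $k$ by one raises $m$ by at most $1+\Gamma\le A$. Hence $Y\le m\le Y+YA/\beta+A$. By \eqref{eq:retry}, the AoI is at most
\[
\frac{Y+1}2+\frac{YA}{2\beta}+\frac{\beta^2}{2Y}+\frac32A=\frac{Y+1}2+Y^{1/3}A^{2/3}+\frac32A .
\]
\end{IEEEproof}

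So $J^\star/\max\{A,L\}\to1$ in two regimes, uniformly over the duration law. One is $L/A\to0$ with any battery, by Theorem~\ref{th:blind}. The other is $A/L\to0$ with $B=\infty$ or $\lambda=0$.

\subsection{Extension to Several Sensors}
Consider finitely many sensors as in Section~II, each with its own parameters and a weight $\theta_i>0$. The objects and harvests of different sensors are independent. The set of sensors that attempt in a slot must belong to a family $\mathcal F$, which contains all singletons and is closed under taking subsets. The cost per slot is the weighted sum of the sensors' costs. Let $J^\star_{\rm net}$ be the optimal average cost for a central scheduler that sees all acknowledgements and all harvests.

\begin{theorem}\label{th:network}
Some causal policy that uses no acknowledgements has cost at most $5J^\star_{\rm net}$. If every sensor has $B_i=\infty$ or $\lambda_i=0$, the factor $5$ can be replaced by $3$.
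\end{theorem}
\begin{IEEEproof}
Let $\mathcal R$ be the convex hull of the indicator vectors of the sets in $\mathcal F$, and let
\[
\Lambda=\min_{r\in\mathcal R}\sum_i\theta_i\Big(\frac1{2s_ir_i}+c_i(r_i-\lambda_i)^+\Big).
\]
Theorem~\ref{th:lower} applies to each sensor, because the objects on the other links can be included in $W$. For a policy of finite cost, pass to a sequence of horizons along which all average ages and rates converge. The limiting rates lie in $\mathcal R$, so $J^\star_{\rm net}\ge\max\{\Lambda,\sum_i\theta_iA_i\}$.

Let $r$ attain $\Lambda$. In each slot, independently draw a set from $\mathcal F$ that contains sensor $i$ with probability $r_i$, and grant the slot to its members. If every sensor has $B_i=\infty$ or $\lambda_i=0$, let each attempt whenever it has a grant. By \eqref{eq:paid} and \eqref{eq:age}, the cost is at most $2\Lambda+\sum_i\theta_i\Gamma_i\le3J^\star_{\rm net}$.

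For general batteries, fix a sensor and drop its index. In slot $t$ it generates a token if $b[t]=1$. Otherwise it generates one with probability $(r-\lambda)^+/(1-\lambda)$. Tokens thus have rate $\mu=\max\{\lambda,r\}$. A token is usable from the next slot on, and at most one is carried into any slot. The sensor attempts, spending its token, exactly when it has both a token and a grant. It starts with a token with probability $\mu$.

Between consecutive attempts at $t'<t$, some token is generated in $[t',t-1]$. If such a token came from a harvest, then $q[t]\ge1$. So the paid attempts have rate at most $(r-\lambda)^+$.

The attempts form a renewal process independent of the channel. Let $\kappa=(1-\mu)(1-r)$. The probability $P_t$ of holding a token $t$ slots after an attempt satisfies $P_1=\mu$ and $P_{t+1}=\mu+\kappa P_t$. Hence $P_t=\zeta(1-\kappa^t)$ with $\zeta=\mu/(\mu+r-\mu r)\ge\frac12$. The deliveries form a renewal process with $v(t)=rP_tu(t)$ for $t\ge1$. By \eqref{eq:age}, the AoI is
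\[
\frac1{r\zeta s}+\sum_{t\ge1}\big[(1-\kappa^t)(1+g(t))-1\big]\le\frac2{sr}+\Gamma .
\]
The total cost is at most $4\Lambda+\sum_i\theta_i\Gamma_i\le5J^\star_{\rm net}$.
\end{IEEEproof}

\section{Numerical Result}
The numbers in this section are evaluations of the formulas above, not simulations. We take $p=0.2$, as in \cite{wang1}, and let every object last $500$ slots. With slots of $1$\,ms, this corresponds to a blocker of width $0.5$\,m moving at $1$\,m/s. Then $\Gamma\approx60.05$ and $A\approx61.30$. We set $\lambda=0$, so that the threshold policies of finite cost are the policies $\pi_{k,1}$ and $J_{\rm th}$ follows from Lemma~\ref{lem:retry}.

\begin{table}[h]
\centering
\caption{Average cost for $p=0.2$, $\lambda=0$ and objects lasting $500$ slots}
\label{tab}
\begin{tabular}{c|ccc}
\hline
Price $c$ & Lower bound $\max\{A,L\}$ & Blind policy & Best threshold policy\\
\hline
$10^4$ & $158.6$ & $283.7$ & $1118$\\
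$10^5$ & $500.5$ & $767.2$ & $3505$\\
$10^6$ & $1582$ & $2296$ & $11074$\\
\hline
\end{tabular}
\end{table}

In Table~\ref{tab}, the blind policy is within a factor of $1.8$ of the lower bound. The best threshold policy costs between $3.9$ and $4.9$ times as much as the blind one. For $c=10^6$, the policy $\pi_{k,x}$ with $k=1300$ and $x=1/320$ costs about $1763$, which is within $12\%$ of the lower bound.

\section{Conclusion}
For Bernoulli harvests, a paid backup and a link blocked by Poisson moving objects, the optimal cost is determined within a factor of three by the blocking probability, the energy parameters and the correlation sum $\Gamma$. A blind memoryless policy achieves this factor. The threshold structure that is optimal for i.i.d.\ blocking can lose a factor of order $c^{1/4}$. We have not found the exactly optimal policy, and the worst-case ratio of the blind policy is only known to lie between $2.05$ and $3$. The network result does not cover objects that block several links at once.

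\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:renewal}}\label{app:renewal}
Let $Q(x)=\sum_{j\ge0}\Pr\{X>j\}x^j$ for $0\le x<1$. The renewal equation gives $\sum_{t\ge0}v(t)x^t=1/((1-x)Q(x))$. Multiplying by $1-x$ and letting $x\uparrow1$ shows that $\E X=Q(1)=1/v$. Moreover,
\[
\sum_{t\ge0}\Big(\frac{v(t)}v-1\Big)x^t=\frac{Q(1)-Q(x)}{(1-x)Q(x)}\ \longrightarrow\ \frac{\E[X(X-1)]}{2\,\E X}
\qquad(x\uparrow1).
\]
The left side has a finite limit, so $\E X^2<\infty$. Adding $1$ and using $v(0)=1$ gives \eqref{eq:age}. This is the average AoI by the renewal-reward theorem.

With $X_k=S_k-S_{k-1}$, we have
\[
\tau=\sum_{k\le N}X_k,\qquad
\frac{\tau(\tau+1)}2=\sum_{k\le N}\Big(\frac{X_k(X_k+1)}2+S_{k-1}X_k\Big).
\]
The gap $X_k$ is independent of the pair $(\one\{k\le N\},S_{k-1})$. Also $\E N=\sum_tw(t)$ and $\E\sum_{k\le N}S_{k-1}=\sum_tt\,w(t)$. Taking expectations gives \eqref{eq:wald}.

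\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
Put $H=A-\frac12=\frac12+\sum_{j\ge0}g(j)$, so that $y=z+H$. If $z\le0$, then $V(0)=V(t)=0$. Otherwise there are two cases.

\textbf{\emph{Case 1}}. $1\le t\le z$. Let $\delta=z-t\ge0$ and $\alpha=t\,g(t)$. For real $x\ge0$ define
\[
\Phi(x)=\sum_{0\le j\le x}\big(1+g(j)\big)=\lfloor x\rfloor+\frac12+H-\sum_{j>x}g(j).
\]
Then $V(0)-V(t)=2\int_\delta^{\delta+t}\Phi(x)\,dx$. The interval has integer length, so $\lfloor x\rfloor+\frac12$ and $x$ have the same integral over it. Hence
\[
V(0)-V(t)=t\,(t+2\delta+2H-2R),\qquad
R:=\frac1t\int_\delta^{\delta+t}\sum_{j>x}g(j)\,dx\ge0 .
\]
Since $g$ is nonnegative and nonincreasing, $\sum_{j>x}g(j)\ge(t-x)g(t)$ for every $x\ge0$. Integrating gives
\begin{equation}\label{eq:R}
2tR\ge\alpha(t-2\delta).
\end{equation}
Since $g$ is convex,
\begin{equation}\label{eq:H}
H\ge\sum_{j=0}^{2t}g(j)\ge(2t+1)g(t)\ge2\alpha .
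\end{equation}
Using $y=t+\delta+H$, then \eqref{eq:R}, and finally \eqref{eq:H}, we obtain
\begin{align*}
y^2-\big(1+g(t)\big)\big(V(0)-V(t)\big)
&=y^2-(t+\alpha)(t+2\delta+2H-2R)\\
&=(\delta+H)^2-\alpha(t+2\delta+2H)+2(t+\alpha)R\\
&\ge(\delta+H)^2-2\alpha(H+2\delta)\\
&=\delta^2+(H-2\alpha)(H+2\delta)\ \ge\ 0 .
\end{align*}

\textbf{\emph{Case 2}}. $0<z<t$. Now $V(t)=0$. Let $\gamma=g(t)$ and $\eta=\sum_{0\le j<z}(g(j)-\gamma)$, in which every term is nonnegative. With $k=\lceil z\rceil$,
\[
2\sum_{j\ge0}(z-j)^+=k(2z+1-k)\le\big(z+\tfrac12\big)^2 .
\]
Therefore $V(0)\le(1+\gamma)(z+\frac12)^2+2z\eta$, and so
\[
(1+\gamma)V(0)\le\Big((1+\gamma)\big(z+\tfrac12\big)+\eta\Big)^2 .
\]
By monotonicity, $\gamma(z+\frac12)+\eta\le\gamma(t+1)+\eta\le\sum_{j=0}^tg(j)\le H-\frac12$. Thus $(1+\gamma)V(0)\le(z+H)^2=y^2$.

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
Apply Lemma~\ref{lem:renewal} to the clear slots, for which $v=s$ and $A_v=A$. If $\mathcal T$ contains every integer from $t_0\ge1$ on, then $\tau=S_N$ for a stopping time $N\le t_0$. So $\E\tau^2<\infty$, and the first inequality in \eqref{eq:cycle} follows from \eqref{eq:wald}.

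Next we bound the number of attempts. For $t\in\mathcal T$, the event $\{\tau=t\}$ is the intersection of two events. The first is that no object blocks $t$. The second is that each earlier slot of $\mathcal T$ is blocked by some object that does not block $t$. They depend on disjoint families of Poisson variables, and the second implies $\tau\ge t$. Hence $\Pr\{\tau=t\}\le u(t)\Pr\{\tau\ge t\}$, and
\begin{equation}\label{eq:n}
s\,\E n=s\sum_{t\in\mathcal T}\Pr\{\tau\ge t\}\ge\E\frac{s}{u(\tau)}=\E\frac1{1+g(\tau)} .
\end{equation}

Let $z$ and $V$ be as in Lemma~\ref{lem:key}. The channel is fresh after $\tau$, so
\[
w(t)=u(t)-\sum_{j\le t}\Pr\{\tau=j\}\,u(t-j).
\]
Combining this with \eqref{eq:wald} and $u=s(1+g)$ gives
\[
2y\,\E\tau-\E\tau^2=\frac2s\sum_{t\ge0}(z-t)w(t)\le\frac2s\sum_{t\ge0}(z-t)^+w(t)=V(0)-\E V(\tau).
\]
By Lemma~\ref{lem:key} and \eqref{eq:n}, the right side is at most $y^2\,\E[1/(1+g(\tau))]\le sy^2\,\E n$. This is the second inequality in \eqref{eq:cycle}.

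\subsection{Proof of Lemma~\ref{lem:retry}}\label{app:retry}
Mark each slot independently with probability $x$, and let the policy attempt in the marked slots with $\Delta[t]\ge k$. Slot $0$ and the marked clear slots form a renewal process with $v(t)=xu(t)$ for $t\ge1$. It has $v=1/\beta$ and $A_v=\beta+\Gamma$. The cycles are i.i.d., and a cycle ends at the first such renewal of age at least $k$. So $w(0)=1$, $w(t)=xu(t)$ for $1\le t<k$, and $w(t)=0$ for $t\ge k$. Now \eqref{eq:wald} gives $\E\tau=m$ and the expression for the AoI in \eqref{eq:retry}.

The mark of slot $t$ is independent of $\{\tau\ge t\}$. So the expected number of attempts in a cycle is $x(m-k+1)=(1+\Gamma_k/\beta)/s$. Dividing by $m$ gives the attempt rate.

Since $g$ is nonincreasing, Chebyshev's sum inequality gives
\[
\sum_{1\le t<k}t\big(1+g(t)\big)\le\frac k2\sum_{1\le t<k}\big(1+g(t)\big)=\frac k2(m-\beta).
\]
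This yields the first bound in \eqref{eq:retry}. For the second, use $k\le m-\beta+1$ and
\[
\beta+\frac{(m-\beta+1)(m-\beta)}{2m}\le\frac{m+1}2+\frac{\beta^2}{2m}.
\]

\end{document}
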